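\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.6cm]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\de}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\step}[1]{\smallskip\noindent\underline{\emph{#1}}.}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{When Growth Causes Saving:\\ Sharp Criteria under Stochastic Internal Habit Formation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{COW00} used a deterministic AK model with multiplicative internal habits to explain why growth may cause saving. We study when this mechanism operates in the stochastic version of the model introduced by \citet{ABG25}. Throughout, the curvature of utility is $\sigma>1$, the habit weight is $\gamma\in(0,1]$, at least one volatility is positive, consumption is not capped, and two explicit inequalities keep the value finite. We prove two exact criteria, valid at any level of noise. First, a gain in capital raises the optimal saving rate at every state, unless $\sigma<2$ and the discount rate lies in an explicit interval. In that exceptional case the saving rate is U-shaped in the capital-to-habit ratio. In all other cases growth and saving are positively correlated at every lead and lag. Second, if $\gamma(\sigma-1)\ge2$, a permanent rise in productivity raises the saving rate at every state and every productivity level if and only if the discount rate is at least the larger of two explicit constants. The proofs rest on a sign-change analysis of the HJB equation and on a third-order inequality for the value function.
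\end{abstract}

\noindent\textbf{Keywords:} Habit formation; Saving and growth; Stochastic AK model; Comparative statics; Hamilton--Jacobi--Bellman equation.

\medskip
\noindent\textbf{Mathematics Subject Classification (2020):} 91B62; 93E20; 49L12; 34C10.

\section{Introduction}

\citet{CW94} found in aggregate data that growth precedes saving, a pattern which standard consumption models have difficulty explaining. \citet{COW97,COW00} accounted for it with an AK economy in which utility depends on $c/h^\gamma$, where $c$ is consumption and $h$ is an average of past consumption. Their case rests on the response of the saving rate to two events: a change in the capital stock and a permanent change in productivity. Across balanced growth paths, they show that saving rises with productivity exactly when
\begin{equation}\label{eq:COW}
\theta>(1-\gamma)(\sigma-1)\delta,
\end{equation}
where $\theta$ is the discount rate, $\sigma$ the curvature of utility and $\delta$ the depreciation rate. Away from those paths they use phase diagrams and computed policy functions.

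The objective is not concave, and later mathematical work has concentrated on optimality; see \citet{Hir04} in discrete time and \citet{BG20} in continuous time. Under uncertainty, ratio habits have mostly been studied in portfolio choice, either numerically \citep{Rog13,KS23} or by duality in a complete market \citep{ABY22,AYY24}. The closest work is \citet{ABG25}, who add Brownian noise to capital and habit. Under a cap on consumption they prove that the value function is a classical solution of the HJB equation and that there is a unique optimal feedback. They raise the question of which deterministic conclusions survive the noise, but do not study the shape of the feedback or its dependence on productivity. To our knowledge, no global result on either response of the saving rate is available for this model.

This paper addresses both responses. We take $\sigma>1$, $\gamma\in(0,1]$ and at least one positive volatility, we remove the cap, and we impose the finiteness conditions of Assumption \ref{ass}, which are weaker than those of \citet{ABG25}. Our results are as follows.

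(i) A gain in capital raises the saving rate at every state, except when $\sigma<2$ and $\theta$ lies in an explicit interval. In the exceptional case the saving rate has exactly one turning point, and the mechanism is reversed whenever habit is high enough relative to capital (Theorem \ref{thm:capital}).

(ii) Outside the exceptional case, the gain raises saving at all later dates along almost every path, and growth and saving are positively correlated at all leads and lags (Corollary \ref{cor:paths}).

(iii) If $\gamma(\sigma-1)\ge2$, the saving rate increases with productivity, at every state and every productivity level, if and only if $\theta\ge\max\{\theta_0,\theta_1\}$, for two explicit constants (Theorem \ref{thm:prod}). Without noise, $\theta_0$ is the right-hand side of \eqref{eq:COW}. The constant $\theta_1$ comes from states far from balanced growth. For $\gamma(\sigma-1)<2$ we prove only necessity.

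(iv) When the habit-to-capital ratio is positive recurrent, the long-run saving rate satisfies an identity which shows that \eqref{eq:COW} no longer makes it increasing in productivity (Proposition \ref{prop:long}). For this average we obtain bounds, but not an exact monotonicity criterion.

The proof of (i) uses a cancellation. At critical points of the consumption rule the nonlinearity of the HJB equation drops out, and their number is governed by a planar cooperative system with a quadratic forcing term. For (iii), a change of time unit turns higher productivity into, among other things, lower noise. One then needs the sign of a precautionary effect, hence information on a third derivative of the value function. Proposition \ref{prop:third} supplies it.

Section \ref{sec:model} describes the model. Sections \ref{sec:HJB} and \ref{sec:V} are preparatory: they solve the uncapped problem and collect estimates on its value function. Sections \ref{sec:capital} and \ref{sec:prod} treat the responses to capital and to productivity. Appendix \ref{app} contains the proof of an algebraic lemma.

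\section{The Model}\label{sec:model}

Let $W_1,W_2$ be independent Brownian motions, with their augmented filtration. Capital and habit follow
\begin{equation}\label{eq:state}
\de k_t=(Bk_t-c_t)\de t+\beta_1k_t\,\de W_{1,t},\qquad
\de h_t=\rho(c_t-h_t)\de t+\beta_2h_t\,\de W_{2,t},\qquad k_0,h_0>0.
\end{equation}
Here $\rho>0$, $\beta_1,\beta_2\ge0$ and $\beta^2\coloneqq\beta_1^2+\beta_2^2>0$. As in \citet{COW00}, we write $B=A-\delta$, where $A>0$ is productivity and $\delta\ge0$ is depreciation. The \emph{saving rate} is
\[
s_t=1-\frac{c_t}{Ak_t}.
\]
Let $S$ and $H$ be the solutions of the two equations in \eqref{eq:state} with $c=0$ and initial value $1$. Then
\begin{equation}\label{eq:explicit}
k_t=S_t\Big(k_0-\int_0^t\frac{c_r}{S_r}\,\de r\Big),\qquad h_t=H_t(h_0+I_t),\qquad I_t\coloneqq\rho\int_0^t\frac{c_r}{H_r}\,\de r.
\end{equation}
The set $\mathcal A(k_0)$ of admissible controls consists of the progressively measurable, locally integrable $c>0$ for which $k$ stays positive a.s. Given $\theta>0$, $\sigma>1$ and $\gamma\in(0,1]$, put
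\[
p=\sigma-1,\qquad q=\gamma p,\qquad a=p-q\ge0,
\]
and define
\[
J(k_0,h_0;c)=-\E\int_0^\infty e^{-\theta t}\,\frac{h_t^q}{p\,c_t^p}\,\de t,\qquad V(k_0,h_0)=\sup_{c\in\mathcal A(k_0)}J(k_0,h_0;c).
\]
A central role is played by the concave quadratic polynomial
\begin{equation}\label{eq:P}
P(j)=\theta+B(a+j)+\rho j-\tfrac12\beta_1^2(a+j)(a+j+1)-\tfrac12\beta_2^2\,j(j-1),
\end{equation}
which satisfies $\E[e^{-\theta t}S_t^{-a-j}H_t^j]=e^{-P(j)t}$. The next condition is in force throughout.

\begin{assumption}\label{ass}
$P(0)>0$ and $P(q)>0$.
\end{assumption}

\begin{remark}
Assumption 2.1 of \citet{ABG25}, together with their condition $B>0$, implies Assumption \ref{ass}. They also require $c\le Rk$ for a constant $R$. We shall see that the optimal ratio $c/k$ is bounded, so that for large $R$ our optimal control is also theirs. In case (i) of Theorem \ref{thm:capital}, any $R\ge P(q)/\sigma$ suffices.
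\end{remark}

\section{HJB Equation and Verification}\label{sec:HJB}

We use the variables
\[
x=h/k=e^y,\qquad z=\rho e^{-y},
\]
and write $D$, or a prime, for the derivative in $y$. For $U(k,h)=k^{-a}u(y)$ we have $\rho\,\partial_hU-\partial_kU=k^{-a-1}\mu$, where
\[
\mu=\mu[u]\coloneqq au+(1+z)u'.
\]
If $\mu>0$, the HJB equation for $V=-U$ reads
\begin{equation}\label{eq:HJB}
P(D)u=\phi[u]\coloneqq\min_{m>0}\Big\{m\mu+\frac{x^q}{p\,m^p}\Big\}=\frac\sigma p\,x^{q/\sigma}\mu^{p/\sigma},
\end{equation}
where $m$ stands for $c/k$. The minimizer $m=m[u]$ satisfies
\begin{equation}\label{eq:m}
m=(x^q/\mu)^{1/\sigma},\qquad \phi=\frac\sigma p\,m\mu=\frac\sigma p\,x^qm^{-p}.
\end{equation}

The following is the analogue, without the cap, of the results of \citet{ABG25}. The perturbation of initial capital in its proof is a known device; see \citet{HHJ21} and the references there.

\begin{proposition}\label{prop:ver}
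Equation \eqref{eq:HJB} has a solution $u\in C^\infty(\R)$ with $\mu>0$ and $C^{-1}x^q\le u\le C(1+x^q)$, and $V(k,h)=-k^{-a}u(\log(h/k))$. The unique optimal control is $c_t=m(y_t)k_t$, where $y_t=\log(h_t/k_t)$ solves
\begin{equation}\label{eq:y}
\de y_t=\big(m(y_t)(1+\rho e^{-y_t})-b\big)\de t+\beta_2\,\de W_{2,t}-\beta_1\,\de W_{1,t},\qquad b\coloneqq B+\rho+\tfrac12(\beta_2^2-\beta_1^2).
\end{equation}
Moreover, if a smooth $\tilde u\ge C^{-1}x^q$ satisfies $\mu[\tilde u]>0$ and $P(D)\tilde u\ge\phi[\tilde u]$, then $\tilde u\ge u$.
\end{proposition}

\begin{proof}
\step{Step I} Consider \eqref{eq:HJB} with $(u')^+$ in place of $u'$ in the definition of $\mu$. Since $p/\sigma<1$, the function $\varepsilon x^q$ is a subsolution for small $\varepsilon>0$. Let $\psi=(1+x)^q+C_1$. The ratio $P(D)(1+x)^q/(1+x)^q$ is bounded and tends to $P(q)>0$ as $y\to\infty$. As $P(0)>0$, for large $C_1$ we get $P(D)\psi\ge C^{-1}(1+x)^q$. Also $\phi[\psi]\le C(1+x)^q$. Hence a large multiple of $\psi$ is a supersolution lying above $\varepsilon x^q$.

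By Nagumo's theorem \citep[Chapter II]{DCH06}, an equation $u''=f(y,u,u')$, with $f$ continuous and of at most linear growth in $u'$, has on each compact interval a solution between any ordered pair of a subsolution and a supersolution. The linear growth also bounds these solutions locally in $C^2$. Exhausting $\R$, we obtain a solution $u$ with the stated bounds.

At a zero of $u'$, the sign of $u''$ is that of $u-\varkappa x^q$, where $\varkappa=a^p(\sigma/(pP(0)))^\sigma$. Suppose that $u'<0$ on a maximal interval $(y_1,y_2)$. Then $y_2<\infty$, since $u\to\infty$. If $y_1$ is finite, we get $u(y_1)\le\varkappa e^{qy_1}\le\varkappa e^{qy_2}\le u(y_2)$, which is absurd. If $y_1=-\infty$, then $u$ has a finite positive limit at $-\infty$ and $P(D)u\to0$ there. Integration against translates of a test function gives $P(0)u(-\infty)=0$, which is also absurd. Thus $u'\ge0$. If $a=0$, then $u''>0$ at any zero of $u'$, so there is no such zero. In all cases $\mu>0$, so $u$ solves \eqref{eq:HJB} and is smooth.

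\step{Step II} Let $U=k^{-a}u$. Denote by $g(k,h;c)\ge0$ the excess of $c(\rho\,\partial_hU-\partial_kU)+h^q/(pc^p)$ over its minimum in $c$. It vanishes only at $c=m(y)k$. Take $c\in\mathcal A(k_0)$ with $J>-\infty$, and let $k^\varepsilon=k+\varepsilon S$, which is the capital process started from $k_0+\varepsilon$. Since $k^\varepsilon\ge\varepsilon S$ and $I_t\le\rho k_0\sup_{r\le t}S_r/H_r$,
\[
U(k^\varepsilon_t,h_t)\le C_\varepsilon\,S_t^{-p}H_t^q\sup_{r\le t}(S_r/H_r)^q.
\]
The right-hand side has an integrable supremum on bounded time intervals. For integer $T$, splitting the supremum over unit intervals and using independent increments gives
\[
\E\big[e^{-\theta T}U(k_T^\varepsilon,h_T)\big]\le C_\varepsilon'\sum_{i<T}e^{-P(0)i-P(q)(T-i)}\longrightarrow0.
\]
It\^o's formula and localization yield $-J=U(k_0+\varepsilon,h_0)+\E\int_0^\infty e^{-\theta t}g(k_t^\varepsilon,h_t;c_t)\,\de t$. By Fatou's lemma,
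\begin{equation}\label{eq:fund}
-J(k_0,h_0;c)\ge U(k_0,h_0)+\E\int_0^\infty e^{-\theta t}g(k_t,h_t;c_t)\,\de t.
\end{equation}

\step{Step III} Let $\tilde u$ be as in the statement, put $\tilde U=k^{-a}\tilde u$, and use the feedback $c=m[\tilde u]k$. The closed loop equations have a unique solution until it leaves the open quadrant. By \eqref{eq:explicit} and the bound on $I$, in finite time this can only happen through $k\to0$. However,
\[
e^{-\theta t}\tilde U(k_t,h_t)+\int_0^te^{-\theta r}\frac{h_r^q}{p\,c_r^p}\,\de r
\]
is a nonnegative local supermartingale, and $\tilde U(k_t,h_t)\ge C^{-1}(h_0H_t)^qk_t^{-p}$. So $k$ does not reach $0$, the control is admissible, and $-J\le\tilde U(k_0,h_0)$. Together with \eqref{eq:fund} this gives $\tilde u\ge u$. The choice $\tilde u=u$ gives $V=-U$ and the optimality of the feedback. By \eqref{eq:fund}, every optimal control has $g=0$ a.e., which gives uniqueness. Equation \eqref{eq:y} follows from It\^o's formula.
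\end{proof}

The optimal saving rate is therefore $s(y)=1-m(y)/A$.

\section{Properties of the Value Function $V$}\label{sec:V}

From now on $u$, $\mu$, $m$ and $\phi$ refer to the solution in Proposition \ref{prop:ver}, and
\[
w=u',\qquad v=qu-u',\qquad \eta=u'/u.
\]
The convexity in part (a) below is a version of the logarithmic change of variables used for multiplicative habits by \citet{Hir04}.

\begin{lemma}\label{lem:basic}
\textup{(a)} $w>0$, $v>0$ and $\eta'\ge0$. In particular, $w'\ge w^2/u>0$.

\textup{(b)} $v'\ge0$ if $q\ge1$, strictly if $q>1$. If $q<1$, then $v'\ge-(1-q)\eta v/q$.

\textup{(c)} As $y\to\infty$, $\eta\to q$ and $m\to m_\infty\coloneqq P(q)/\sigma$. As $y\to-\infty$, $\eta\to0$, $m\to0$ and $m(1+z)\to\infty$.
\end{lemma}

\begin{proof}
Fix $y_0$ and let $c$ be optimal at $(1,e^{y_0})$. The function
\[
y\mapsto\frac1p\,\E\int_0^\infty e^{-\theta t}H_t^q(e^y+I_t)^qc_t^{-p}\,\de t
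\]
is smooth and touches $u$ from above at $y_0$. Let $\langle\cdot\rangle$ denote the average for the probability on $\Omega\times(0,\infty)$ proportional to the integrand at $y_0$, and put $\varrho=e^{y_0}/(e^{y_0}+I_t)\in(0,1)$. Comparing first and second derivatives at $y_0$ gives
\[
w=qu\langle\varrho\rangle,\qquad v=qu\langle1-\varrho\rangle,\qquad v'\ge q(q-1)u\langle\varrho(1-\varrho)\rangle.
\]
Since $\langle\varrho(1-\varrho)\rangle\le\langle\varrho\rangle\langle1-\varrho\rangle$, this proves (b) and the positivity of $w$ and $v$.

If $c^1,c^2\in\mathcal A(1)$, then $\sqrt{c^1c^2}\in\mathcal A(1)$. By \eqref{eq:explicit} and the Cauchy--Schwarz inequality, its habit process started from $\sqrt{h^1_0h^2_0}$ is at most $\sqrt{h^1h^2}$. A second use of that inequality shows that $\log u$ is convex, which completes (a).

By (a) and (b), $0\le\eta'\le\max\{1,1/q\}\,\eta(q-\eta)$. Dividing \eqref{eq:HJB} by $u$, we find
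\begin{equation}\label{eq:eta}
\frac\phi u=P(\eta)-\frac{\beta^2}2\eta'=\frac\sigma p\,m\big(a+(1+z)\eta\big),
\end{equation}
and this quantity is bounded. The bounds on $u$ force $\eta\to q$ at $+\infty$, whence $\eta'\to0$ and $m\to m_\infty$.

If $\eta(-\infty)>0$, then $u\to0$ and $m=O(x)$ at $-\infty$. By \eqref{eq:m}, $\phi\ge C^{-1}x^{-a}$ there, which contradicts $\phi\le Cu$. Thus $\eta\to0$, $\phi/u\to P(0)$ and $\log u=o(|y|)$. Now \eqref{eq:m} gives $m\to0$, and \eqref{eq:eta} gives $m(1+z)\eta\to pP(0)/\sigma>0$.
\end{proof}

The sign of $m'$ is that of
\begin{equation}\label{eq:G}
G\coloneqq q\mu-\mu'=av+(1+z)v'+zw,\qquad\text{since}\qquad \frac{m'}m=\frac G{\sigma\mu}.
\end{equation}
By \eqref{eq:m} we have $q\phi-\phi'=mG$. Applying $q-D$ to \eqref{eq:HJB} thus gives the identity on which both main proofs rest:
\begin{equation}\label{eq:v}
P(D)v=mG.
\end{equation}
We will use the following elementary fact twice.

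\begin{lemma}\label{lem:trap}
Let $\chi,\Sigma\in C^1(\R)$ satisfy $\chi'=c(y)\chi+\Sigma$ with $c$ continuous. Suppose that $\Sigma'<0$ wherever $\chi\le0$ and $\Sigma=0$. If $\chi(y_1)=0$ and $\chi>0$ immediately to the left of $y_1$, then $\chi<0$ on $(y_1,\infty)$.
\end{lemma}

\begin{proof}
We have $\Sigma(y_1)=\chi'(y_1)\le0$, so by hypothesis $\Sigma<0$ immediately to the right of $y_1$. Variation of constants gives $\chi<0$ up to and including the next zero of $\Sigma$. At such a zero we would have $\Sigma'\ge0$, so it does not exist.
\end{proof}

\section{The Response of Saving to Capital}\label{sec:capital}

\subsection{The Shape of the Saving Rule}

A gain in capital lowers $y$, so it raises the saving rate where $m'>0$. Define
\[
\theta_-=a\rho+\tfrac12a(a+1)\beta_2^2,\qquad
\theta_+=(1-p)\big(B-\tfrac12p\beta_1^2\big)+(1-q)\big(\rho+\tfrac12(2-q)\beta_2^2\big),
\]
so that $P(-a)=\theta-\theta_-$ and $P(q-1)=\theta-\theta_+$.

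\begin{theorem}\label{thm:capital}
Let Assumption \ref{ass} hold.

\textup{(i)} If $\sigma\ge2$, or $\theta\le\theta_-$, or $\theta\ge\theta_+$, then $m'>0$ on $\R$. The saving rate is strictly increasing in $k/h$.

\textup{(ii)} If $\sigma<2$ and $\theta_-<\theta<\theta_+$, there is $\hat y\in\R$ such that $m'>0$ on $(-\infty,\hat y)$ and $m'<0$ on $(\hat y,\infty)$. The saving rate is strictly decreasing in $k/h$ below $e^{-\hat y}$ and strictly increasing above it.
\end{theorem}

\begin{proof}
If $q\ge1$, then $G>0$ by \eqref{eq:G} and Lemma \ref{lem:basic}. So let $q<1$, and set
\[
r=\frac{v'}v,\qquad\omega=\frac wv,\qquad\alpha=\frac z{1+z},\qquad\tau=-a(1-\alpha)-\alpha\omega<0,\qquad\chi=r-\tau.
\]
Then $G=(1+z)v\chi$, so $m'$ has the sign of $\chi$.

\step{Step I: where $\chi$ can be nonpositive} Since $\eta/q=\omega/(1+\omega)$, Lemma \ref{lem:basic} gives
\begin{equation}\label{eq:r}
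\max\{q-1,-\omega\}<-(1-q)\frac\omega{1+\omega}\le r\le\eta<q.
\end{equation}
Here $r\le\eta$ is a restatement of $\eta'\ge0$. If $\chi\le0$, then $\tau\ge r>-\omega$, which means that $\omega>a$. Therefore
\begin{equation}\label{eq:loc}
\chi\le0\quad\Longrightarrow\quad q-1<r\le\tau<-a.
\end{equation}
If $\sigma\ge2$, then $q-1\ge-a$, so $\chi>0$ everywhere. From now on $\sigma<2$. Note that $\chi\le0$ also implies $\alpha\omega\le-r\le(1-q)\omega$. Hence $\chi>0$ near $-\infty$, where $\alpha\to1$. If $\chi$ has a zero, we denote the first one by $y_1$.

\step{Step II: an equation for $\chi$} Let $\hat P=2P/\beta^2$, whose leading coefficient is $-1$. From \eqref{eq:v},
\begin{equation}\label{eq:ric}
\tfrac{\beta^2}2r'=P(r)-m(1+z)\chi=P(r)-m(a+r)-mz(r+\omega).
\end{equation}
Using $\omega'=(q-r)\omega-r$ and $\alpha'=-\alpha(1-\alpha)$, we compute
\begin{equation}\label{eq:tau}
\tau'=\Psi(\tau,\alpha)+\alpha(1+\omega)\chi,\qquad
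\Psi(\tau,\alpha)\coloneqq(1-\alpha)(\tau+a)(q-1-\tau)+\alpha\tau(q+1-\tau).
\end{equation}
Consequently, for a continuous function $c_1$,
\begin{equation}\label{eq:chi}
\chi'=c_1\chi+\Sigma(\tau,\alpha),\qquad\Sigma(\tau,\alpha)\coloneqq\hat P(\tau)-\Psi(\tau,\alpha).
\end{equation}
The forcing term does not contain $m$. Moreover, its quadratic terms cancel: $\Sigma=\Sigma_0(\tau)+\alpha\Delta(\tau)$, where both
\[
\Sigma_0(\tau)=\hat P(\tau)-(\tau+a)(q-1-\tau)\qquad\text{and}\qquad\Delta(\tau)=-(2+a)\tau-a(1-q)
\]
are affine. We record three facts:
\begin{itemize}
\item $\Sigma_0$ agrees with $\hat P$ at $q-1$ and at $-a$;
\item $\Delta(\tau)>0$ for $\tau<-a$;
\item the slope $\kappa(\alpha)\coloneqq\partial_\tau\Sigma$ is positive whenever $\Sigma(\tau,\alpha)\le0$ for some $\tau<0$.
\end{itemize}
The last one holds because $\Sigma(0,\alpha)=\hat P(0)+(1-\alpha)a(1-q)>0$.

\step{Step III: the case $P(q-1)\ge0$} By concavity $P(-a)>0$, so $\Sigma>0$ for $\tau\in(q-1,-a)$. If $y_1$ existed, \eqref{eq:loc} and \eqref{eq:chi} would give $\chi'(y_1)>0$. This is impossible at a first zero, so $\chi>0$.

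\step{Step IV: the case $P(-a)\le0$} Now $P<0$ on $(-\infty,-a)$. At a point where $\chi\le0$ and $\Sigma=0$ we have $\Psi=\hat P(\tau)<0$, and so
\[
\frac{\de}{\de y}\Sigma(\tau,\alpha)=\kappa(\alpha)\big(\hat P(\tau)+\alpha(1+\omega)\chi\big)-\alpha(1-\alpha)\Delta(\tau)<0.
\]
If $y_1$ existed, Lemma \ref{lem:trap} would give $\chi<0$, hence $r<-a$, on $(y_1,\infty)$. The concave function $j\mapsto P(j)-m(a+j)$ is nonpositive at $-a$. For large $y$ it exceeds $m_\infty/2$ at $q$, since $P(q)-pm\to m_\infty$. By concavity it is then at most $m_\infty(a+j)/(2p)$ for $j<-a$. As $r+\omega>0$, \eqref{eq:ric} yields $\beta^2(a+r)'\le m_\infty(a+r)/p$ for large $y$. Thus $r\to-\infty$, contradicting \eqref{eq:r}. This completes the proof of (i).

\step{Step V: if $P(q-1)<0<P(-a)$, then $\chi<0$ at arbitrarily large $y$} Let $j_-\in(q-1,-a)$ be the negative root of $P$, and suppose that $\chi\ge0$ on a half-line $[y_0,\infty)$. There $r'\le\hat P(r)$. Since $r$ is bounded below, it follows that $r\ge j_-$ on the half-line. As $\omega\to\infty$ by Lemma \ref{lem:basic}(c),
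\[
(\log(z\omega))'=q-1-r-r/\omega\le q-1-j_-+o(1).
\]
Hence $z\omega\to0$, $\tau\to-a$ and $\liminf r\ge-a$. Equation \eqref{eq:ric} becomes
\[
\tfrac{\beta^2}2r'=P(r)-m_\infty(a+r)+o(1).
\]
The concave function $P(j)-m_\infty(a+j)$ is positive at $-a$ and at $q$, hence on a neighbourhood of $[-a,q]$. So $r'$ is eventually bounded below by a positive constant, which contradicts \eqref{eq:r}.

\step{Step VI: uniqueness of the zero} We remain in the case of Step V, so $y_1$ exists. Write $\Sigma_0(\tau)=\kappa_0(\tau-\tau_0)$, where $\kappa_0>0$ and $\tau_0\in(q-1,-a)$. Put $\Delta_0=\Delta(\tau_0)>0$. Then $\kappa(\alpha)=\kappa_0-(2+a)\alpha$. For $\alpha<\alpha_1\coloneqq\min\{1,\kappa_0/(2+a)\}$,
\[
\Sigma(\tau,\alpha)=\kappa(\alpha)\big(\tau-\varphi(\alpha)\big),\qquad\varphi(\alpha)\coloneqq\tau_0-\frac{\alpha\Delta_0}{\kappa(\alpha)}.
\]
Since $\Sigma\le0$ at $y_1$, the third fact of Step II shows that $\alpha<\alpha_1$ on $[y_1,\infty)$. On this half-line let $\xi=\tau-\varphi(\alpha)$. From \eqref{eq:tau}, \eqref{eq:chi} and $\Psi(\varphi,\alpha)=\hat P(\varphi)$, we obtain
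\begin{equation}\label{eq:coop}
\chi'=c_1\chi+\kappa(\alpha)\xi,\qquad
\xi'=\alpha(1+\omega)\chi+c_2\xi+\frac{Q(\alpha)}{\kappa(\alpha)^2},
\end{equation}
where $c_2$ is continuous and
\[
Q(\alpha)=\kappa(\alpha)^2\hat P(\varphi(\alpha))-\alpha(1-\alpha)\kappa_0\Delta_0.
\]
The linear system \eqref{eq:coop} has positive off-diagonal coefficients, so its forward fundamental matrix has positive entries.

Since $\kappa\varphi$ is affine in $\alpha$, $Q$ is a polynomial of degree at most two. We have
\[
Q(0)=\kappa_0^2(\tau_0+a)(q-1-\tau_0)>0.
\]
We claim that $Q(\alpha_1)<0$. If $\kappa(\alpha_1)=0$, then $Q(\alpha_1)\le-(\alpha_1\Delta_0)^2$. Otherwise $\alpha_1=1$ and $\varphi(1)<0$, and $Q(1)=\kappa(1)^2\varphi(1)(q+1-\varphi(1))<0$. Thus $Q$ has exactly one root in $(0,\alpha_1)$. As $\alpha$ decreases in $y$, there is $y_*$ such that the forcing term in \eqref{eq:coop} is negative for $y<y_*$ and positive for $y>y_*$.

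From $\max\{y_1,y_*\}$ onwards the quadrant $\{\chi\ge0,\ \xi\ge0\}$ is forward invariant, so by Step V it is not visited. Every zero of $\chi$ in this range therefore has $\xi<0$, that is, $\chi'<0$. If $y_1\ge y_*$, it follows that $\chi<0$ on $(y_1,\infty)$. If $y_1<y_*$, then $\chi(y_1)=0$, $\xi(y_1)\le0$ and the negative forcing give $\chi<0$ on $(y_1,y_*]$, and again no later zero is possible. This proves (ii) with $\hat y=y_1$.
\end{proof}

\begin{remark}
The constant $2$ cannot be lowered. Given $\sigma\in(1,2)$ and any $\gamma,\rho,\beta_1,\beta_2$, case (ii) occurs when $\theta>\theta_-$ and $B$ is large. It also occurs at moderate parameter values. For $\sigma=1.5$, $\gamma=0.75$, $\rho=0.2$, $B=0.07$ and $\beta_1=\beta_2=0.05$, the interval $(\theta_-,\theta_+)$ is approximately $(0.025,0.161)$.
\end{remark}

\subsection{Optimal Paths}

\begin{corollary}\label{cor:paths}
Suppose that case \textup{(i)} of Theorem \ref{thm:capital} holds.

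\textup{(a)} Consider two optimal paths with the same shocks, the same $h_0$, and $\tilde k_0>k_0$. Almost surely, $\tilde s_t>s_t$ for all $t\ge0$, and $\tilde k_t/k_t$ is strictly increasing.

\textup{(b)} From any initial state, $\operatorname{Cov}\big(s_T,\log(k_{t_2}/k_{t_1})\big)>0$ for all $T>0$ and $0\le t_1<t_2$.
\end{corollary}

\begin{proof}
The noise in \eqref{eq:y} is additive, so the difference of two solutions solves a linear ordinary differential equation and keeps its sign. Thus $\tilde y_t<y_t$ for all $t$. Part (a) follows from this and
\begin{equation}\label{eq:logk}
\de\log k_t=\big(B-\tfrac12\beta_1^2-m(y_t)\big)\de t+\beta_1\,\de W_{1,t}.
\end{equation}
For (b), let $\psi^T(t,y)=\E[m(y_T)\mid y_t=y]$. This function is bounded, smooth for $t<T$ by interior parabolic regularity, and strictly increasing in $y$. By It\^o's formula,
\[
m(y_T)=\E\,m(y_T)+\int_0^T\partial_y\psi^T(t,y_t)\,(\beta_2\,\de W_{2,t}-\beta_1\,\de W_{1,t}).
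\]
For each $t<T$, the derivative $\partial_y\psi^T(t,\cdot)$ is nonnegative, and it is positive on a dense open set. The law of $y_t$ has full support for $t>0$. The It\^o isometry now gives $\operatorname{Cov}(m(y_T),m(y_t))>0$ for every $t>0$, and $\operatorname{Cov}(m(y_T),W_{1,t_2}-W_{1,t_1})\le0$. We conclude by \eqref{eq:logk}.
\end{proof}

\section{The Response of Saving to Productivity}\label{sec:prod}

\subsection{A Third-Order Inequality}

We need an algebraic lemma, which is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:alg}
Let $q\ge2$, $a\ge0$, $p=q+a$ and $\sigma=p+1$. Let $o,l,\vartheta,\iota,\epsilon>0$ with $o+l=q$, and put
\[
n=\sigma\epsilon,\quad f=q+1-2l,\quad K=q+1+(q-3)l,\quad E_0=n\epsilon-\vartheta f,\quad E=E_0+a\iota o.
\]
Suppose that
\begin{gather}
q-n=(a+l)\iota+(l-1)\vartheta,\qquad(a+l)\iota\le(1-\vartheta)l,\label{eq:A}\\
E>0,\qquad\epsilon>o/p,\qquad E(\vartheta-o/p)\ge\sigma(\epsilon-o/p)E_0.\label{eq:B}
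\end{gather}
Then
\[
T\coloneqq\vartheta K+3\epsilon E-n\epsilon(q-n+2\epsilon)>0,\qquad
N\coloneqq(q-1)\vartheta+\epsilon\big(n-2o(\vartheta+\iota)\big)\ge0.
\]
\end{lemma}

\begin{proposition}\label{prop:third}
If $q\ge2$, then $v''=qu''-u'''>0$ on $\R$, and $v'\to\infty$ as $y\to\infty$.
\end{proposition}

\begin{proof}
Put $Y=v''$ and
\[
o=\frac{v'}w,\qquad l=\frac{w'}w,\qquad\vartheta=\frac{zw}\mu,\qquad\iota=\frac w\mu,\qquad\epsilon=\frac{m'}m.
\]
These are positive by Lemma \ref{lem:basic} and Theorem \ref{thm:capital}, and $o+l=q$. We use the notation of Lemma \ref{lem:alg}. By \eqref{eq:G}, $n=G/\mu$ and $q-n=\mu'/\mu$, which gives the identity in \eqref{eq:A}. The inequality in \eqref{eq:A} follows from $au/\mu=1-\vartheta-\iota$ and $lu\ge w$.

\step{Step I} Using $w'=qw-v'$, we find
\begin{gather*}
G'=(1+z)Y+G_1,\qquad G_1\coloneqq(a-2z)v'+(q-1)zw=\mu(a\iota o-\vartheta f),\\
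G_1'=(a-2z)Y+z\big((3-q)v'+(q-1)^2w\big)=(a-2z)Y+\mu\vartheta K.
\end{gather*}
In particular $G_1+\epsilon G=\mu E$. Differentiating \eqref{eq:v} gives
\begin{equation}\label{eq:Y}
\tfrac{\beta^2}2Y'=\big(P'(0)-m(1+z)\big)Y+v'\big(P(0)-Z\big),\qquad Z\coloneqq\frac{m\mu E}{v'}.
\end{equation}
Since $\epsilon G=G^2/(\sigma\mu)$, we have $(\mu E)'=G_1'+2\epsilon G'-\epsilon G(q-n)$. Collecting terms,
\begin{equation}\label{eq:Z}
Z'=\frac{m\mu}{v'}\Big(T-N\frac Y{v'}\Big).
\end{equation}

\step{Step II} We show that \eqref{eq:B} holds at any point where $Y\le0$ and $Z=P(0)$. Clearly $E>0$ there. Write $P(j)=P(0)+Lj+\frac{\beta^2}2j(q-j)$ for a constant $L$. Then \eqref{eq:HJB} and its derivative read
\[
\phi=P(0)u+Lw+\tfrac{\beta^2}2v',\qquad\phi'=P(0)w+Lw'+\tfrac{\beta^2}2Y.
\]
Eliminating $L$ gives $l\phi-\phi'>P(0)(lu-w)\ge0$. On the other hand,
\[
l\phi-\phi'=mG-o\phi=\sigma m\mu(\epsilon-o/p),\qquad P(0)=\frac{m\mu E}{ow}.
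\]
Hence $\epsilon>o/p$ and $\sigma o(\epsilon-o/p)>E(lu/w-1)$. Multiply the last inequality by $a\iota\ge0$, and use $a\iota o=E-E_0$ together with
\[
a\iota(lu/w-1)=l(1-\vartheta-\iota)-a\iota=n-o-\vartheta=\sigma(\epsilon-o/p)-(\vartheta-o/p).
\]
The result is the third inequality in \eqref{eq:B}. By Lemma \ref{lem:alg} and \eqref{eq:Z}, $Z'>0$ at every such point. Thus Lemma \ref{lem:trap} applies to \eqref{eq:Y}.

\step{Step III} The function $v'$ is unbounded at $+\infty$. Otherwise $v=O(y)$, while $mG\ge mzw\ge C^{-1}x^{q-1}$ for large $y$. Then \eqref{eq:v} would give $Y\to-\infty$, contradicting $v'>0$. At $-\infty$ we have $0<v'<qw\to0$, so $Y>0$ at points arbitrarily far to the left. If $Y$ were not positive everywhere, Lemma \ref{lem:trap} would give $Y<0$ on a right half-line, and $v'$ would be bounded there. Hence $Y>0$ and $v'\uparrow\infty$.
\end{proof}

\subsection{The Productivity Threshold}

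We now let $A$ vary, with $\delta$ and the other parameters fixed, and write $s(y;A)$ for the optimal saving rate. Define
\begin{equation}\label{eq:thresholds}
\theta_0=a\delta+\tfrac12a(a+1)\beta_1^2,\qquad
\theta_1=p\delta-q\rho+\tfrac12p(p+1)\beta_1^2+\tfrac12q(q-1)\beta_2^2.
\end{equation}
We can write $P(j)=\tilde P(j)+A(a+j)$, where $\tilde P$ does not depend on $A$, $\tilde P(0)=\theta-\theta_0$ and $\tilde P(q)=\theta-\theta_1$. Let $\mathcal I$ be the open half-line of those $A>0$ for which Assumption \ref{ass} holds.

\begin{theorem}\label{thm:prod}
Let $\gamma(\sigma-1)\ge2$. The following are equivalent:

\textup{(a)} for every $y\in\R$, the map $A\mapsto s(y;A)$ is strictly increasing on $\mathcal I$;

\textup{(b)} $\theta\ge\max\{\theta_0,\theta_1\}$.

\noindent The implication \textup{(a)}$\Rightarrow$\textup{(b)} holds for all $\sigma>1$ and $\gamma\in(0,1]$.
\end{theorem}

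\begin{proof}
\step{Step I: rescaling} Assume (b) and take $A_1<A_2$ in $\mathcal I$. We index the objects of the two economies by $1$ and $2$. Put $\varsigma=A_1/A_2$ and $\tilde u=\varsigma^{-\sigma}u_2$, so that $\tilde m\coloneqq m[\tilde u]=\varsigma m_2$. We must show that $\tilde m<m_1$, that is, $\mu[\tilde u]>\mu[u_1]$. Since $P_1=\varsigma P_2+(1-\varsigma)\tilde P$ and $\phi$ is homogeneous of degree $p/\sigma$,
\[
P_1(D)\tilde u=\phi[\tilde u]+F,\qquad
F\coloneqq(1-\varsigma)\tilde P(D)\tilde u=\frac{1-\varsigma}{\varsigma^\sigma}\Big(\frac{\theta-\theta_0}q\,v_2+\frac{\theta-\theta_1}q\,w_2+\frac{\beta^2}2v_2'\Big).
\]
By Lemma \ref{lem:basic} and Proposition \ref{prop:third}, $F>0$, $F'>0$, and $F\to\infty$ at $+\infty$. The last assertion of Proposition \ref{prop:ver} gives $\zeta\coloneqq\tilde u-u_1\ge0$. Subtracting the equation for $u_1$, we obtain
\begin{equation}\label{eq:zeta}
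\tfrac{\beta^2}2\zeta''+\mathsf b\,\zeta'=\Xi\coloneqq\big(P_1(0)-aM\big)\zeta-F,\qquad\mathsf b\coloneqq M(1+z)-P_1'(0),
\end{equation}
where
\[
M=\int_0^1\big(t\,\tilde m^{-\sigma}+(1-t)\,m_1^{-\sigma}\big)^{-1/\sigma}\de t.
\]
By Theorem \ref{thm:capital}(i), $M$ is increasing. By Lemma \ref{lem:basic}(c), $\mathsf b$ is bounded near $+\infty$ and tends to $+\infty$ at $-\infty$.

\step{Step II: $\zeta'>0$} Suppose that $\zeta'<0$ on a maximal interval $(y_1,y_2)$. If $y_2=\infty$, then $\zeta$ is bounded and $\mathsf b\zeta'$ is integrable near $+\infty$, while $\Xi\to-\infty$. Integrating \eqref{eq:zeta} gives $\zeta'\to-\infty$, which contradicts $\zeta\ge0$.

So $y_2<\infty$. Then $\zeta''(y_2)\ge0$, hence $\Xi(y_2)\ge0$ and $P_1(0)>aM(y_2)$. By the monotonicity of $M$, $\zeta$ and $F$, the function $\Xi$ is strictly decreasing on $(y_1,y_2)$, and so it is positive there. If $y_1$ is finite, then $\zeta'(y_1)=0$ and $\zeta''(y_1)>0$, a contradiction. If $y_1=-\infty$, then \eqref{eq:zeta} gives $\zeta''>0$ near $-\infty$. Being convex and strictly decreasing there, $\zeta$ is unbounded at $-\infty$, contrary to Proposition \ref{prop:ver}.

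Thus $\zeta'\ge0$. At a zero of $\zeta'$ we would have $\zeta''=0$ and $\zeta'''\ge0$, whereas \eqref{eq:zeta} gives $\frac{\beta^2}2\zeta'''=-aM'\zeta-F'<0$. Therefore $\zeta'>0$ and $\mu[\zeta]>0$, which proves (a).

\step{Step III: necessity} Here $q>0$ is arbitrary. By Lemma \ref{lem:basic}(c),
\[
\lim_{y\to\infty}s(y;A)=\frac1\sigma\Big(1-\frac{\theta-\theta_1}A\Big).
\]
If $\theta<\theta_1$, this limit is strictly decreasing in $A$, and (a) fails.

Now let $\theta_1\le\theta<\theta_0$. Then $a>0$ and $\mathcal I=(A_0,\infty)$, where $A_0=(\theta_0-\theta)/a>0$, and $P(0)\to0$ as $A\downarrow A_0$. We claim that $u(y_0)\to\infty$ for each fixed $y_0$. Suppose instead that $u(y_0)\le C_0$ along a sequence $A\downarrow A_0$, so that $w\le qC_0$ on $(-\infty,y_0]$. Since $u''>0$, \eqref{eq:HJB} gives
\[
\phi\le P(0)u+C_1w,\qquad\phi\ge\frac\sigma p\rho^{p/\sigma}x^{-a/\sigma}w^{p/\sigma},\qquad\phi\ge\frac\sigma p\,x^{q/\sigma}(au)^{p/\sigma},
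\]
with $C_1>0$ independent of $A$ along the sequence. By the second inequality there is a fixed $y_1\le y_0$ at which $\phi\ge2C_1w$. The first then gives $\phi(y_1)\le2P(0)u(y_1)$, and the third gives $u(y_1)\ge C^{-1}P(0)^{-\sigma}\to\infty$. This contradicts $u(y_1)\le C_0$ and proves the claim.

Since $m^\sigma\le x^q/(au)$, it follows that $s(y_0;A)\to1$ as $A\downarrow A_0$. But $s<1$ for every $A\in\mathcal I$, so (a) fails.
\end{proof}

\begin{remark}
Without habits ($\gamma=0$), the two constants in \eqref{eq:thresholds} both equal $p\delta+\frac12p(p+1)\beta_1^2$. Theorem \ref{thm:prod} thus measures how much habits enlarge the set of economies in which saving rises with productivity. If the volatilities are set to zero in \eqref{eq:thresholds}, then $\theta_0$ is the right-hand side of \eqref{eq:COW}, and $\theta_1-\theta_0=q(\delta-\rho)$. With noise, $\theta_1$ is the binding constant exactly when
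\[
\rho\le\delta+\tfrac12(p+a+1)\beta_1^2+\tfrac12(q-1)\beta_2^2.
\]
\end{remark}

\subsection{The Long Run}

Theorem \ref{thm:prod} compares two economies at the same state. Over time the distribution of the state also moves, and the next result accounts for this. Its hypothesis $b>m_\infty$ holds for all large $A$.

\begin{proposition}\label{prop:long}
Let Assumption \ref{ass} hold and suppose that $b>m_\infty$. Then, almost surely, $T^{-1}\int_0^Ts_t\,\de t\to\bar s$ and $T^{-1}\log k_T\to\bar g$ as $T\to\infty$, where
\[
\bar s=\frac1{1+a}\Big(1-\frac{\theta-\theta_0-\Pi}A\Big),\qquad
\bar g=\frac{B-\theta+\frac12(a^2-1)\beta_1^2+\Pi}{1+a}.
\]
Here $\Pi=\Pi(A)$ is a constant with $0<\Pi\le\bar\Pi\coloneqq a\beta_1^2\bar q+\frac12\beta^2\bar q^2$, and $\bar q=\max\{q,1\}$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:basic}(c), the drift in \eqref{eq:y} tends to $+\infty$ at $-\infty$ and to $m_\infty-b<0$ at $+\infty$. So the process $(y_t)$ is positive recurrent. Its invariant density $\pi$ vanishes at $\pm\infty$ and satisfies $\frac{\beta^2}2\pi'=(m(1+z)-b)\pi$.

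Let $\lambda=au+w$ and $\ell=\lambda'/\lambda>0$. By Lemma \ref{lem:basic}(b),
\[
q\lambda-\lambda'=av+v'\ge-(1-q)^+w,
\]
whence $\ell\le\bar q$. Applying $a+D$ to \eqref{eq:HJB} gives
\[
P(D)\lambda=p\phi-mG=m\big((1+a)\lambda+(1+z)\lambda'\big).
\]
Since $P(j)=P(0)+(b-a\beta_1^2)j-\frac12\beta^2j^2$, this is equivalent to
\[
\tfrac{\beta^2}2(\pi\ell)'=\big(P(0)-a\beta_1^2\ell-\tfrac12\beta^2\ell^2-(1+a)m\big)\pi.
\]
Integrating over $\R$, we get
\[
(1+a)\int m\pi=P(0)-\Pi,\qquad\Pi\coloneqq\int\big(a\beta_1^2\ell+\tfrac12\beta^2\ell^2\big)\pi.
\]
The ergodic theorem for one-dimensional diffusions and \eqref{eq:logk} complete the proof.
\end{proof}

\begin{remark}
As $A\to\infty$, we have $\bar s\to1/(1+a)$. The limit is approached from below if $\theta>\theta_0+\bar\Pi$, and from above if $\theta\le\theta_0$. Hence, for $a\delta<\theta\le\theta_0$, the deterministic condition \eqref{eq:COW} holds and yet $\bar s$ is not increasing in $A$. If $q\ge2$ and $\theta=\theta_0\ge\theta_1$, this happens even though the saving rate increases with $A$ at every single state.
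\end{remark}

\appendix
\section{Proof of Lemma \ref{lem:alg}}\label{app}

From \eqref{eq:A} we get $\vartheta+\iota\le1$ and $(l-1)\vartheta<q-n\le l-\vartheta$. In particular $n\ge o+\vartheta$ and $\epsilon<1$. From \eqref{eq:B}, if $E_0>0$ then $\vartheta>o/p$. We also note that
\[
f=o+1-l,\qquad K=o+1+(q-2)l\ge1,\qquad K-f=(q-1)l.
\]

\step{Step I: $N\ge0$} If $l\le a$, then $2\iota\le1-\vartheta$ by \eqref{eq:A}. Hence
\[
n-2o(\vartheta+\iota)\ge\vartheta(1-o)\ge-\vartheta(q-1),
\]
and $N\ge0$ because $\epsilon<1$.

If $l>a$, put $d=l-1+o/p=((p-1)l-a)/p>0$. Since $n>o+o/p$, we have $n-f>d$. If $\vartheta<\epsilon$, this gives $E_0>0$ and so $\vartheta>o/p$. If $\vartheta\ge\epsilon$, then $\vartheta>o/p$ directly. The map $n\mapsto n(n-2o)$ increases for $n\ge o$, so
\[
N\ge(q-1)\vartheta+\frac{n(n-2o)}\sigma\ge\frac op\Big(q-1-o+\frac op\Big)=\frac{od}p>0.
\]

\step{Step II: $T>0$ when $\vartheta<\epsilon$} Put $X=n\epsilon/\vartheta>n$, so that $E_0=\vartheta(X-f)$. If $E_0>0$, then $o/p<\vartheta<\epsilon$, and \eqref{eq:B} gives
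\[
E\ge\sigma\,\frac{\epsilon-o/p}{\vartheta-o/p}\,E_0\ge\frac{\sigma\epsilon}\vartheta\,E_0=n(X-f).
\]
In all cases, therefore, $\epsilon E\ge\vartheta X(X-f)^+$. Moreover,
\[
q-n+2\epsilon=1+n-f-2(p\epsilon-o)<1+X-f.
\]
It follows that $T/\vartheta>K-X+2X(X-f)^+$. If $X\le1$, the right-hand side is nonnegative because $K\ge1$. If $X>1$, it is at least $K-f>0$.

\step{Step III: $T>0$ when $\vartheta\ge\epsilon$} We have
\[
T=\epsilon E+2\epsilon a\iota o+\Phi,\qquad\Phi\coloneqq\vartheta(K-2\epsilon f)-n\epsilon(q-n),
\]
so it is enough to show that $\Phi\ge0$.

Suppose first that $l\le1$. Put $\nu=q+1-n=(q+1)(1-\epsilon)-a\epsilon$, and note that $\nu>1-(1-l)\vartheta\ge l$. Since $\epsilon(q-n)\le\epsilon(l-\vartheta)\le\vartheta(l-\epsilon)$,
\[
\Phi/\vartheta\ge K-2\epsilon f-n(l-\epsilon)=(1-\epsilon)\nu+a\epsilon+l\big(\nu-4(1-\epsilon)\big).
\]
As $q\ge2$, we have $\nu\ge3(1-\epsilon)-a\epsilon$. Therefore
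\[
\Phi/\vartheta\ge(1-\epsilon)(\nu-l)+a\epsilon(1-l)\ge0.
\]

Suppose now that $l>1$. Both $K$ and $K-2f=(q+1)(l-1)$ are positive, so $K-2\epsilon f>0$. Hence $\Phi\ge\epsilon\Phi_1$, where $\Phi_1=K-2\epsilon f-n(q-n)$.

If $f\le0$, then $l\in[q/2,q]$. The quantity $K$ is affine in $l$. At the two endpoints it equals $q^2/2-q/2+1$ and $(q-1)^2$, and both values are at least $q^2/4\ge n(q-n)$. So $\Phi_1\ge0$.

If $f>0$, put $t=n-o\ge\epsilon$. Expanding gives
\[
\Phi_1=l(l-1)+f(1+t-2\epsilon)-t(1-t).
\]
This is nonnegative if $t\ge1$. If $t<1$, we use $\epsilon\le t$ and $f\ge3-2l$ to get
\[
\Phi_1\ge l(l-1)+(1-t)(f-t)\ge l(l-1)+(1-t)^2-2(l-1)(1-t)\ge l-1>0.
\]
This proves the lemma. \qed

\end{document}
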